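# Optimal Hop-by-Hop Allocation Policies with Four or More Transmitters Can Encode Arbitrary Separable Allocation Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—A receiver divides the $T$ slots of each phase among $M$ transmitters, using delayed queue reports, so as to minimize discounted linear and equal holding costs. For $M=2$ it is known that the optimal policy is monotone in the backlog and respects the stochastic order of the arrivals. We show that for $M\ge4$ both properties can fail by a constant fraction of $T$. Let $R\ge2$ be a power of two and $T=96R$. Given any $M-1$ integer cost functions on $\{0,\dots,R\}$, we construct arrival processes for which every optimal allocation of spare slots at a backlog $\alpha\le R$ is a fixed vector plus a cheapest division of $R-\alpha$ units under those costs. This holds for the infinite horizon and for all sufficiently long finite horizons. The total arrival rate can be arbitrarily small, and three of the arrival processes are stochastically ordered whatever the costs. For a horizon of $k$ phases, we also bound the reallocation that one packet can force, independently of $T$ and of the arrival laws. The bound is exponential in $k$, and exponential growth is necessary for every $M\ge4$.

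## I. INTRODUCTION

We study how much structure an optimal hop-by-hop flow control policy must have. Several transmitters share a slotted channel to one receiver. Before each *phase* of $T$ slots, the receiver assigns the slots on the basis of queue lengths that are one phase old. It serves the packets it knows about, and must guess where the remaining *spare* slots will be needed.

Rosberg and Gopal [2] treated one transmitter, and Cansever and Milito [3] treated two. Bournas, Beutler, and Teneketzis [1] showed that, for any number $M$ of transmitters, the best use of the spare slots depends only on the total known backlog. For $M=2$ they proved two further properties:

1. The policy is monotone: an optimal allocation of $\gamma+1$ spare slots is obtained by adding one slot to an optimal allocation of $\gamma$.
2. In some optimal allocation, a transmitter with stochastically larger arrivals gets at least as many spare slots as the other.

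They left both properties open for $M>2$ (see the Conclusion and Remark 2 of [1]). Later work covers the time-average criterion [4] and more general costs for two queues [5]. We know of no published result that determines how far these two properties can fail.

One might expect them to hold up to a few slots. For separable convex resource allocation, a unit change in the budget moves the optimum by one unit [6]. For integer linear programs, the movement is bounded in terms of the constraint matrix alone [7].

We show that for $M\ge4$ there is no such bound in terms of $M$ alone. Take $T=96R$ with $R$ a power of two. On the backlogs $0,\dots,R$, and up to a fixed offset, the optimal policy can be made to solve *any* separable allocation problem with $M-1$ integer cost functions, convex or not. In particular, at backlog $\alpha$ it can hand a block of $R-\alpha$ slots to one of $M-1$ transmitters, chosen as an arbitrary function of $\alpha$. For this example a horizon of order $\log T$ suffices, and we prove that no shorter order does.

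Our upper bound uses the conformal decomposition of Cook, Gerards, Schrijver, and Tardos [7]. It is closest to the periodic convexity theorems of Eisenbrand and Rothvoss [8] and Ligthart [9], which concern a single integer program with a linear or separable convex objective. Our objective is not of that kind, and the property must be carried through the dynamic programming recursion. Chains of doubling constraints are a familiar source of lower bounds in integer programming [10]. Here the number of variables is fixed, and the doubling comes from the recursion itself.

Section II states the model and the facts we need from [1]. Section III proves the upper bound for finite horizons. Section IV contains the construction, and Section V draws its consequences for monotonicity and stochastic ordering.

## II. PROBLEM FORMULATION

In each slot, transmitter $j$ receives a number of packets distributed as $\xi_j$, which has finite mean. These numbers are independent across slots and transmitters. The number $Y_j$ of arrivals in a phase is thus a sum of $T$ independent copies of $\xi_j$.

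The state $x\in\mathbb Z_+^M$ lists the waiting packets known to the receiver. The receiver chooses a window $w\in\mathbb Z_+^M$ with $\sum_jw_j\le T$. The next state is $(x+Y-w)^+$, and the cost of the phase is the sum of its components. The discount factor $\beta\in(0,1)$ is fixed throughout. Let $V_k(x)$ be the minimal expected cost of $k\le\infty$ phases, with the convention $\infty-1=\infty$.

Put $\alpha=\sum_jx_j$, $\gamma=T-\alpha$, and $B(\gamma)=\{\sigma\in\mathbb Z_+^M:\sum_j\sigma_j=\gamma\}$. We use the following results of [1, Lemma 3.1, Corollary 3.5, Theorems 3.8 and 3.10, Remark 1]. We have $V_k(x)=v_k(\alpha)$, where $v_k$ is nondecreasing, $v_0=0$, and $v_k\to v_\infty$. Define

$$S(\sigma)=\sum_j(Y_j-\sigma_j)^+,\qquad f_k(s)=s+\beta v_k(s),\qquad G_k(\sigma)=E f_{k-1}(S(\sigma)).\tag{2.1}$$

Then

$$v_k(\alpha)=\min\Big\{G_k(\sigma):\sigma\in\mathbb Z^M,\ \sum_j\sigma_j=T-\alpha\Big\}.\tag{2.2}$$

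For $\alpha\ge T$ the minimum is attained by every feasible $\sigma\le0$. For $\alpha\le T$ it is attained in $B(\gamma)$. Admitting all of $\mathbb Z^M$ in (2.2) changes nothing: if $\sigma_i<0<\sigma_j$, moving a unit from $j$ to $i$ cannot increase $S$.

For $\alpha\le T$, let $\mathcal A_k(\alpha)$ be the set of minimizers in $B(\gamma)$. We call its members *optimal allocations*. Each gives an optimal window $x+\sigma$. There are no other optimal windows if $P[\sum_jY_j\ge T]>0$ and $P[Y_j=0]>0$ for all $j$ [1, Corollaries 3.3 and 3.7]. Our examples meet these conditions.

We measure the failure of monotonicity by

$$\Delta(M,k)=\sup\ \min_{\sigma'\in\mathcal A_k(\alpha-1)}\|\sigma'-\sigma\|_1,\tag{2.3}$$

where the supremum is over $T$, the arrival laws, $1\le\alpha\le T$, and $\sigma\in\mathcal A_k(\alpha)$. Theorem 4.3 of [1] says that $\Delta(2,k)=1$.

## III. SENSITIVITY OF THE OPTIMAL POLICY FOR $M\ge2$ AND A FINITE HORIZON

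In this section, we show that $\Delta(M,k)$ grows at most exponentially in $k$. The idea is that $v_k$ is convex when viewed on a scale that is multiplied by a constant at each phase.

For $d\in\mathbb R^M$ and $J\subseteq[M]=\{1,\dots,M\}$, write $d(J)=\sum_{j\in J}d_j$. Write $g\sqsubseteq d$ if $g(J)$ lies between $0$ and $d(J)$ for every $J$. Let $L=\lfloor M^{M/2}\rfloor$ and $\Lambda=L!$. For integers $P\ge1$ and $C\ge0$, call $f:\mathbb Z_+\to\mathbb R$ *$(P,C)$-convex* if

$$f(s+P)-f(s)\le f(s'+P)-f(s')\quad\text{whenever } s'\ge s+C.\tag{3.1}$$

By summation, (3.1) then holds with any positive multiple of $P$ in place of $P$.

**Lemma 3.1:** Every nonzero $d\in\mathbb Z^M$ is a sum of at most $M$ terms $\mu r\sqsubseteq d$, where $\mu>0$, $r\in\mathbb Z^M\setminus\{0\}$, and $|r(J)|\le L$ for all $J$.

*Proof:* We follow [7]. Consider the cone of vectors $g$ such that $g(J)\ge0$ whenever $d(J)\ge0$, and $g(J)\le0$ whenever $d(J)\le0$. It is pointed, so $d$ is a positive combination of at most $M$ of its extreme rays. Each ray lies in the kernel of $M-1$ independent $0/1$ rows and is generated by a vector $r$ of their cofactors. Up to sign, $r(J)$ is then a $0/1$ determinant of order $M$, and Hadamard's inequality applies. ■

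**Lemma 3.2:** Suppose $f_{k-1}$ is $(P,C)$-convex. Let $\sigma,\sigma',r\in\mathbb Z^M$, and let $m$ be a positive multiple of $P$ with $(2m+C)r\sqsubseteq\sigma'-\sigma$. Then

$$G_k(\sigma+mr)+G_k(\sigma'-mr)\le G_k(\sigma)+G_k(\sigma').$$

*Proof:* We prove the inequality for each realization of $Y$. Put $f=f_{k-1}$ and

$$X=S(\sigma),\quad X_1=S(\sigma+mr),\quad X'=S(\sigma'),\quad X_1'=S(\sigma'-mr).$$

If $X_1\le X$ and $X_1'\le X'$, the monotonicity of $f$ suffices. By symmetry we may therefore assume $X_1>X$.

Let $J=\{j:Y_j>\sigma_j+mr_j\}$ and $h=-r(J)$. For every vector $z$ we have $S(z)\ge Y(J)-z(J)$, with equality at $z=\sigma+mr$. Taking $z=\sigma$ gives $X_1\le X+mh$, so $h\ge1$. Taking $z=\sigma'$ gives $X'\ge X_1+(m+C)h$, so

$$X'-mh\ge X+C.\tag{3.2}$$

Next we claim that, for each $j$,

$$(Y_j-\sigma_j')^+-(Y_j-\sigma_j'+mr_j)^+\ge-mr_j\mathbf 1\{j\in J\}.$$

This is immediate if $r_j\ge0$ and $j\in J$, or if $r_j\le0$ and $j\notin J$. For the other cases, note that $\sigma_j'-mr_j$ lies between $\sigma_j+mr_j$ and $\sigma_j'$. If $r_j>0$ and $j\notin J$, both positive parts therefore vanish. If $r_j<0$ and $j\in J$, both are positive. In either case equality holds.

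Summing over $j$ gives $X_1'\le X'-mh$. By monotonicity, (3.1), and (3.2),

$$f(X_1)+f(X_1')\le f(X+mh)+f(X'-mh)\le f(X)+f(X').\qquad■$$

**Lemma 3.3:** If $f_{k-1}$ is $(P,C)$-convex, then $v_k$ and $f_k$ are $(\Lambda P,C')$-convex, where $C'=M(2\Lambda P+LC)$.

*Proof:* Let $\alpha'\ge\alpha+C'$. Let $\sigma$ and $\sigma'$ attain (2.2) at $\alpha'+\Lambda P$ and at $\alpha$, respectively. The components of $\sigma'-\sigma$ sum to at least $C'$. Hence some term $\mu r$ of its decomposition has $h=r([M])\in\{1,\dots,L\}$ and $\mu h\ge C'/M$. With $m=\Lambda P/h$ we get $\mu\ge2m+C$. Lemma 3.2 and (2.2) now give

$$v_k(\alpha')+v_k(\alpha+\Lambda P)\le v_k(\alpha'+\Lambda P)+v_k(\alpha).$$

The same inequality for $f_k$ follows from (2.1). ■

**Theorem 3.4:** For all $M\ge2$ and finite $k\ge1$, we have $\Delta(M,k)\le4[(M+1)\Lambda]^k$.

*Proof:* The function $f_0$ is $(1,0)$-convex. By Lemma 3.3, $f_{k-1}$ is $(P,C)$-convex with $2P+C\le2[(M+1)\Lambda]^{k-1}$.

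Given $\sigma\in\mathcal A_k(\alpha)$, take a nearest $\sigma'\in\mathcal A_k(\alpha-1)$ and decompose $\sigma'-\sigma$ by Lemma 3.1. Since the components of $\sigma'-\sigma$ sum to $1$, a term with $r([M])\ne0$ has $\mu\le1$.

Suppose a term with $r([M])=0$ had $\mu\ge2P+C$. Then $\sigma+Pr$ and $\sigma'-Pr$ would be nonnegative, and both would be optimal by Lemma 3.2. But $\sigma'-Pr$ is nearer to $\sigma$ than $\sigma'$ is, a contradiction.

Thus every term has $\mu\le2P+C$ and $\|r\|_1\le2L$, so $\|\sigma'-\sigma\|_1\le2ML(2P+C)$. ■

## IV. PRESCRIBING THE OPTIMAL POLICY WHEN $M\ge4$

In this section, we fix $M\ge4$, integers $n,W\ge1$, and

$$R=2^n,\qquad N=8R,\qquad T=12N,\qquad o=(29R,29R,29R,0,\dots,0,8R)\in\mathbb Z_+^M.$$

The components of $o$ sum to $T-R$. Let $\varphi_1,\dots,\varphi_{M-1}:\{0,\dots,R\}\to\{0,\dots,W\}$ be arbitrary. For $0\le\alpha\le R$, let $\mathcal A^\varphi(\alpha)$ be the set of vectors $o+(z,0)$ for which $z$ solves

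$$\text{minimize }\sum_{j<M}\varphi_j(z_j)\quad\text{subject to } z\in\mathbb Z_+^{M-1},\ \sum_{j<M}z_j=R-\alpha.\tag{4.1}$$

We construct arrival laws for which $\mathcal A_k(\alpha)\subseteq\mathcal A^\varphi(\alpha)$ (Theorem 4.5).

The mechanism is as follows. Over one range of backlogs, transmitter $M$ loses one slot for every two spare slots added. Its overflow can return the system to that same range. The increments of the value function then obey a halving recursion, which produces oscillations at every dyadic scale up to $R$. A suitable random batch size averages these oscillations into a concave parabola. Any function is a sum of a concave parabola and a convex function, and convex terms are easy to supply.

Fix $0<q\le\min(1/2,1-\beta)$, and put

$$b=\beta(1+3q)^{-M},\qquad\Gamma=q^{-\log_2(TW)}.$$

Note that $\Gamma\ge TW$ and $\Gamma\ge q^{-(n+1)}$. The letter $c$ denotes positive constants depending only on $M$ and $\beta$. We write $O(\varepsilon^i)$ for a quantity of modulus at most $\Gamma^c\varepsilon^i$, including the case $i=0$. A number is *moderate* if it lies in $[\Gamma^{-c},\Gamma^c]$. Finally, $\varepsilon=\Gamma^{-c_0}$, where $c_0=c_0(M,\beta)$ is chosen last and is sufficiently large.

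### A. An Auxiliary Problem with Priced Idle Slots

Let the $\xi_j$ have finite support, and let $\zeta\in[1,1+3q]$. For bounded $u:\mathbb Z_+\to\mathbb R$, define

$$Q_u(\sigma)=\sum_{j<M}E(\sigma_j-Y_j)^++\zeta E(\sigma_M-Y_M)^++bE\,u(S(\sigma)).$$

From now on, $u$ denotes the unique bounded solution of

$$u(\alpha)=\begin{cases}\min_{\sigma\in B(T-\alpha)}Q_u(\sigma),&\alpha\le T,\\ bE\,u(\alpha-T+\sum_jY_j),&\alpha\ge T.\end{cases}\tag{4.2}$$

The right side is a contraction of modulus $b$ in the supremum norm. This problem charges a price $\zeta$ for idle slots at transmitter $M$. Rare large batches reproduce that price in the original model.

**Lemma 4.1:** There are a number $t\ge1/7$ and probabilities $a_1=\dots=a_{M-1}$ and $a_M$, all less than $1$ and with sum at most $3Mq/T$, that have the following property. Let $H\ge1$ be an integer. In each slot, independently with probability $a_j$, replace the arrivals at $j$ by a batch of $(H+1)T$ packets. Then the modified system satisfies

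$$\Big|G_k(\sigma)-C_{k,\gamma}-\frac{t}{1-\beta}Q_u(\sigma)\Big|\le\frac{T\big(\beta^H+(k+1)\beta^k\big)}{(1-\beta)^3}\tag{4.3}$$

for $\sigma\in B(\gamma)$ and $0\le\gamma\le T$. Here $C_{k,\gamma}$ does not depend on $\sigma$, and $(k+1)\beta^k$ is read as $0$ for $k=\infty$.

*Proof:* Let $t=\zeta^{-1/M}/(1+3q)$. Put $\pi_j=t$ for $j<M$ and $\pi_M=t\zeta$. Then $\pi_j\le1$ and $\prod_j\pi_j=b/\beta$. Define $a_j$ by $(1-a_j)^T=\pi_j$. This gives $\sum_ja_j\le T^{-1}\ln(\beta/b)\le3Mq/T$.

Mark the quantities of the modified system by a tilde. Let $\tilde I=\sum_j(\sigma_j-\tilde Y_j)^+$ and $r_k=\sum_{0\le i<k}\beta^i$. Since $\tilde S=\tilde I-\gamma+\sum_j\tilde Y_j$, induction gives $v_k(\alpha)=r_k\alpha+h_k(\alpha)+\text{const}$ and

$$G_k(\sigma)=C_{k,\gamma}+E[r_k\tilde I+\beta h_{k-1}(\tilde S)].\tag{4.4}$$

Here $h_0=0$. For $\alpha\le T$, $h_k(\alpha)$ is the minimum over $B(\gamma)$ of the expectation in (4.4). For $\alpha\ge T$, it equals $\beta Eh_{k-1}(\alpha-T+\sum_j\tilde Y_j)$.

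Let $h_\infty$ be the bounded solution of these equations with $k=\infty$. Then $0\le h_\infty(\alpha)\le r_\infty^2T\beta^{\lfloor\alpha/T\rfloor}$, and by induction

$$\|h_k-h_\infty\|\le\beta^kr_\infty T+\beta\|h_{k-1}-h_\infty\|\le(k+1)\beta^kr_\infty^2T.$$

The same bound holds for the difference between the expectations in (4.4) at $k$ and at $\infty$. In particular, (4.4) extends to $k=\infty$.

A large batch leaves its transmitter no idle slot and makes the next backlog at least $HT$. So, with $h=h_\infty/(r_\infty t)$,

$$\big|E[r_\infty\tilde I+\beta h_\infty(\tilde S)]-r_\infty tQ_h(\sigma)\big|\le\beta^Hr_\infty^2T.$$

The same error bound applies to the equation for $\alpha\ge T$. By contraction, $r_\infty t\|h-u\|\le\beta^Hr_\infty^2T/(1-b)$. Adding the errors gives (4.3). ■

### B. The Halving Recursion

Let $\xi_M$ equal $N$ with probability $q/T$, and $0$ otherwise. Thus $Y_M=NK$, where $K$ is binomial with parameters $T$ and $q/T$. Put $p=P[K\ge1]\le q$. For $1\le i\le12$,

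$$P[K=i]\ge(1-q)(q/i)^i.\tag{4.5}$$

For $j\le3$, let $\xi_j$ equal $N$ with probability $\varepsilon/T$. Each $\xi_j$ with $j<M$ will also have further nonzero values, at most $T$, of total probability $O(\varepsilon^2)$. These are chosen in Part D and affect none of the quantities of order $1$ or $\varepsilon$ defined below.

Let $u_0$ be the bounded solution of

$$u_0(\alpha)=(T-\alpha)^++bE\,u_0\big((\alpha-T)^++NK\big).$$

Taking differences shows that $u_0(mN+s)-u_0(mN+s+1)=g_m$ for $0\le s<N$, where

$$g_m=1\quad(m<12),\qquad g_m=bE\,g_{m-12+K}\quad(m\ge12).$$

Iterating this recursion from the constant sequence $1$ gives $1\ge g_m\ge g_{m+1}\ge0$ and $g_{12}\le b$. Define

$$A=1-bE\,g_{(K-1)^+},\qquad\eta=bE[g_{K-1}-g_K;K\ge1],\qquad\zeta_0=\frac{1-bE[g_{K-1};K\ge1]}{1-p}.$$

These numbers satisfy

$$b(1-b)P[K=12]\le\eta\le q\le1-\beta\le A\le1,\qquad1+p(1-b)\le\zeta_0\le1+2q.\tag{4.6}$$

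**Lemma 4.2:** There are a number $\tau=O(1)$ and a function $u_1=O(1)$, independent of $\varepsilon$, such that $\zeta=\zeta_0+\varepsilon\tau$ lies in $[1,1+3q]$ and the following hold.

a) $u=u_0+\varepsilon u_1+O(\varepsilon^2)$, uniformly in $\alpha$.

b) If $4N\le\gamma\le T$, $\sigma\in B(\gamma)$, and $\sigma_M\ne N$, then $Q_u(\sigma)\ge\min_{B(\gamma)}Q_u+\varepsilon A/4$.

c) Put $D_m(s)=u_1(mN+s)-u_1(mN+s+1)$ for $0\le s<N$. Then $bE\,D_{(K-1)^+}(s)$ differs by a constant from a function $d(s)$ satisfying

$$d(s)=\frac\eta2-\mathbf 1\{s\text{ even}\}\sum_{i=1}^2\lambda_i\,d\Big(\frac{iN-s}{2}-1\Big).\tag{4.7}$$

Here $\lambda_1,\lambda_2\ge0$, and $\lambda=\lambda_1+\lambda_2$ satisfies $bP[K=10]\le\lambda\le1/2$.

*Proof:* For any $\tau=O(1)$, the range of $\zeta$ follows from (4.5) and (4.6).

*Step 1: Expansion.* Up to $O(\varepsilon^2)$ in total variation, $(Y_1,\dots,Y_{M-1})$ equals $Ne_j$ with probability $\varepsilon$ for each $j\le3$, and equals $0$ otherwise. Here $e_j$ is the $j$th unit vector. For any $\tau,u_1=O(1)$ we therefore have

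$$Q_{u_0+\varepsilon u_1}=Q^0+\varepsilon Q^1+O(\varepsilon^2),\qquad Q^1=O(1).$$

Writing $y=\sigma_M$,

$$Q^0(\sigma)=\gamma-y+\zeta_0E(y-NK)^++bE\,u_0((NK-y)^+).$$

At $y=0$ this equals $u_0(\alpha)$. Its increment from $y$ to $y+1$, with $m=\lfloor y/N\rfloor$, is

$$-1+\zeta_0P[K\le m]+bE[g_{K-1-m};K>m].$$

This is $0$ for $m=0$, by the choice of $\zeta_0$. For $m\ge1$, subtracting the expression for $m=0$ and using the monotonicity of $g$ shows that it is at least $(1-b)P[K=1]$. Thus $Q^0=u_0(\alpha)$ when $y\le N$, and $Q^0$ is larger by at least a moderate amount when $y>N$.

Now let $y\le N$, and put $\chi_j=(N-\sigma_j)^+$ for $j\le3$. A batch at $j$ changes the number of idle slots by $\chi_j-N$ and adds $\chi_j$ to $S$. The resulting change in $u_0(S)$ is $-\chi_j$ if $K=0$, and is

$$-g_{K-1}\chi_j+(g_{K-1}-g_K)(\chi_j-y)^+$$

if $K\ge1$. Hence

$$Q^1(\sigma)=\Psi(y)-Ay-3N+\sum_{j=1}^3\big[A\chi_j+\eta(\chi_j-y)^+\big],$$

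where

$$\Psi(y)=(A+\tau(1-p))y+bE\,u_1((NK-y)^+).$$

*Step 2: Minimization.* Put $\nu=3N-\gamma$. For fixed $y$ we have

$$\sum_{j\le3}\chi_j\ge(\nu+y)^+,\qquad\sum_{j\le3}(\chi_j-y)^+\ge(\nu-2y)^+.$$

Both bounds are attained by dividing the other $\gamma-y$ slots as evenly as possible among transmitters $1,2,3$. The minimum of $Q^1$ for fixed $y$ is therefore

$$\Phi(\gamma,y)=\Psi(y)+A\max(\nu,-y)+\eta(\nu-2y)^+-3N.$$

Suppose the increments of $\Psi$ on $\{0,\dots,N\}$ lie in $(0,\eta)$. Since $\eta\le A$, the increment of $\Phi$ from $y$ to $y+1$ is then negative exactly when $y<-\nu$ or $2y<\nu$. So the minimizer over $0\le y\le\min(\gamma,N)$ is

$$y^*(\gamma)=\min\{\gamma,\ N,\ \max(\lceil\nu/2\rceil,-\nu)\}.\tag{4.8}$$

*Step 3: Choice of $u_1$ and $\tau$.* For each $\tau$, let $u_1$ be the bounded solution of the linear contraction equations

$$u_1(\alpha)=\begin{cases}\Phi(\gamma,y^*(\gamma)),&\alpha\le T,\\ bE\,u_1(\alpha')+3bE[u_0(\alpha'+N)-u_0(\alpha')],&\alpha\ge T,\end{cases}\tag{4.9}$$

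where $\alpha'=\alpha-T+NK$ and $y^*$ is given by (4.8). The two lines agree at $\alpha=T$ because $A+\eta-1=-bE\,g_K$. If $\tau=O(1)$, then $u_1=O(1)$.

For $0\le s<N$, define

$$d(s)=\Psi(N-s)-\Psi(N-s-1)=A+\tau(1-p)+bE[D_{K-1}(s);K\ge1].\tag{4.10}$$

The backlog $mN+s$ corresponds to $\gamma=(12-m)N-s$. From (4.8) and (4.9) we obtain

$$\begin{aligned}
D_m(s)&=0\qquad(m\le7),\\
D_8(s)&=d(s)-A,\\
D_9(s)&=-A-\mathbf 1\{s\text{ even}\}\,d(N-1-s/2),\\
D_{10}(s)&=-A-\mathbf 1\{s\text{ even}\}\,d(N/2-1-s/2),\\
D_{11}(s)&=d(s)-A-3\eta,\\
D_m(s)&=bE\,D_{m-12+K}(s)+3bE[g_{m-11+K}-g_{m-12+K}]\qquad(m\ge12).
\end{aligned}$$

Iterating the last line gives $D_m(s)=\sum_{i<12}\omega_{mi}D_i(s)+\rho_m$ for all $m$, with coefficients independent of $s$ and $\tau$. They satisfy $\omega_{mi}\ge0$, $\sum_i\omega_{mi}\le1$, and $|\rho_m|\le3/(1-b)$. For $m<12$ we have $\omega_{mm}=1$.

Put $\kappa_i=bE[\omega_{K-1,i};K\ge1]$. Then $\sum_i\kappa_i\le q\le1/2$ and $\kappa_9\ge bP[K=10]$. With $\kappa=1-\kappa_8-\kappa_{11}$, equation (4.10) becomes

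$$\kappa\,d(s)=\tau(1-p)+\rho-\mathbf 1\{s\text{ even}\}\big[\kappa_{10}\,d(N/2-1-s/2)+\kappa_9\,d(N-1-s/2)\big],$$

where $\rho=O(1)$ is independent of $s$ and $\tau$.

Choose $\tau$ so that $\tau(1-p)+\rho=\kappa\eta/2$. This gives (4.7), with $\lambda_1=\kappa_{10}/\kappa$ and $\lambda_2=\kappa_9/\kappa$. Since $D_0=0$, part c) follows from (4.10).

*Step 4: Verification.* The right side of (4.7) is a contraction in $d$. It maps functions with values in $[0,\eta/2]$ to functions with values in $[\eta/4,\eta/2]$. Hence $\eta/4\le d\le\eta/2$, and the supposition in Step 2 holds.

By Steps 1 and 2 and (4.9), the function $u_0+\varepsilon u_1$ satisfies (4.2) up to $O(\varepsilon^2)$. Contraction gives a).

For b), let $\gamma\ge4N$. If $y<N$, then $y<-\nu$, so $\Phi(\gamma,y)-\Phi(\gamma,N)\ge A-\eta/2\ge A/2$. If $y>N$, Step 1 gives a moderate loss in $Q^0$. Together with a), this proves b). ■

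### C. A Concave Cost Term

When $\sigma_M=N$, the identity $(\sigma_j-Y_j)^+=\sigma_j-Y_j+(Y_j-\sigma_j)^+$ gives

$$Q_u(\sigma)=\text{const}(\gamma)+E\,F\Big(\sum_{j<M}(Y_j-\sigma_j)^+\Big),\tag{4.11}$$

where

$$F(s)=s+bE\big[u(s+N(K-1)^+)-u(N(K-1)^+)\big].$$

Note that $F(0)=0$ and $F(s)-s=O(1)$.

Let $F_0$ be the same expression with $u_0$ in place of $u$, so that $F=F_0+O(\varepsilon)$. The function $F_0$ is affine between consecutive multiples of $N$, with slopes in $[1-b,1]$. Its slope on $[0,N]$ is $A$, and we denote its slope on $[N,2N]$ by $A'\ge A$.

The increments $F'(s)=F(s+1)-F(s)$ therefore lie in $[(1-b)/2,\,2]$. By Lemma 4.2,

$$F'(s)=\text{const}-\varepsilon d(s)+O(\varepsilon^2),\qquad0\le s<N.\tag{4.12}$$

**Lemma 4.3:** There are a random variable $Z$ with values in $\{R+1,\dots,N-2\}$ and a moderate number $\delta$, both independent of $\varepsilon$, such that

$$E\,F(Z-z)=C_0+C_1z-\varepsilon\delta z^2+O(\varepsilon^2),\qquad z=-1,0,\dots,R,$$

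where $C_0$ and $C_1$ do not depend on $z$.

*Proof:* Let $\ell(s)$ be the exponent of $2$ in $3s+2$. Thus $\ell(s)=0$ exactly when $s$ is odd. For even $s$, the arguments $s'=(iN-s)/2-1$ in (4.7) satisfy

$$3s'+2=\tfrac12\big(3iN-(3s+2)\big).$$

Since $N=2^{n+3}$, we have $\ell(s')=\ell(s)-1$ whenever $1\le\ell(s)<n+3$. Induction on $\ell(s)$ gives

$$d(s)=\frac\eta2\cdot\frac{1-(-\lambda)^{\ell(s)+1}}{1+\lambda}\qquad\text{if }\ell(s)<n+3.\tag{4.13}$$

In particular, $d(s+R)=d(s)$ if $\ell(s)<n$ and $s+R<N$.

The points of $\{0,\dots,N-1\}$ with $\ell\ge n$ form a progression $s_0<\dots<s_7$ of difference $R$. They alternate between $\ell=n$ and $\ell>n$. Exactly one of them has $\ell\ge n+3$; call it exceptional. By (4.13), if neither $s_i$ nor $s_{i+1}$ is exceptional, then

$$|d(s_{i+1})-d(s_i)|\ge\eta\lambda^{n+1}/6.$$

The sign of this difference is positive for one parity of $i$ and negative for the other.

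Among $i=1,\dots,5$, at least two indices have the parity that gives a positive sign. Their pairs $\{s_i,s_{i+1}\}$ are disjoint, so one pair avoids the exceptional point. Let $s_*=s_i$ for that pair. Then $R\le s_*<6R$, and

$$\delta=\frac{d(s_*+R)-d(s_*)}{2R^2}\ge\frac{\eta\lambda^{n+1}}{12R^2}.$$

This is moderate by (4.5), (4.6), the bound $\lambda\ge bP[K=10]$, and $2^{n+1}\le q^{-(n+1)}\le\Gamma$.

Let $Z=s_*+1+U+U'$, where $U$ and $U'$ are independent and uniform on $\{0,\dots,R-1\}$. For $0\le z<R$, the central second difference of $E\,F(Z-z)$ telescopes to

$$\frac1{R^2}\sum_{s=s_*-z}^{s_*-z+R-1}\big[F'(s+R)-F'(s)\big].$$

All arguments lie in $\{0,\dots,N-1\}$, and $s_*$ is the only summation index with $\ell\ge n$. By (4.12), the expression equals $-2\varepsilon\delta+O(\varepsilon^2)$. Summing twice proves the lemma. ■

### D. Completion of the Arrival Laws

Put $\theta_1=1$, $\theta_2=1/2$, and $\theta_j=0$ for $3\le j<M$. Let $Z_j$ be $Z$ plus an independent Bernoulli variable of mean $\theta_j$. Put $\Omega=6/(1-b)$. Let $\mu_j=(1-1/T)(A'-A+\Omega A)$ for $j\le3$, and $\mu_j=0$ otherwise. For $0\le z\le R$, define

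$$\psi_j(z)=\delta\Big[z^2-2\theta_jz+\frac{\varphi_j(z)}{2W}\Big]+(\mu_j-2R\delta-\Omega-1)z.$$

The second differences of $\varphi_j$ are at least $-2W$, so $\psi_j$ is convex. It is decreasing because $\mu_j\le\Omega+1$. Hence there are nonnegative numbers $c_{j1},\dots,c_{jR}=O(1)$ with

$$A\sum_{i>z}c_{ji}=\psi_j(z)-\psi_j(z+1),\qquad0\le z<R.\tag{4.14}$$

Summation gives $A\sum_ic_{ji}(i-z)^+=\psi_j(z)-\psi_j(R)$.

In each slot, transmitter $j<M$ receives at most one batch, according to the following table.

| Type | Batch size | Probability per slot | Transmitters |
|---|---|---|---|
| 1 | $N$ | $\varepsilon/T$ | $j\le3$ |
| 2 | $o_j$ | $\Omega\varepsilon^2/T$ | $j\le3$ |
| 3 | $o_j+Z_j$ | $\varepsilon^2/T$ | $j<M$ |
| 4 | $o_j+i$, for $1\le i\le R$ | $c_{ji}\varepsilon^3/T$ | $j<M$ |

These laws have the form assumed in Part B.

**Lemma 4.4:**

a) $\xi_1\ge_{st}\xi_2\ge_{st}\xi_3$.

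b) If $0\le\alpha\le R$ and $\sigma\in B(\gamma)\setminus\mathcal A^\varphi(\alpha)$, then

$$Q_u(\sigma)\ge\min_{B(\gamma)}Q_u+\frac{\varepsilon^3\delta}{4W}.$$

*Proof of a):* We compare the tail probabilities type by type. Types 1 and 2 are the same for the three transmitters. For type 3, we have $Z_1\ge_{st}Z_2\ge_{st}Z_3$. For type 4, equation (4.14) gives, for $j=1,2$ and $0\le z<R$,

$$A\sum_{i>z}(c_{ji}-c_{j+1,i})\ge\delta\big[2(\theta_j-\theta_{j+1})-1\big]=0.$$

*Proof of b):* Lemma 4.2 b) covers the case $\sigma_M\ne N$. So write $\sigma=o+(z,0)$, where $\sum_jz_j=R-\alpha$, and use (4.11).

*Case 1: $z_i<0$ for some $i$.* Then $i\le3$, and $z_l\ge1$ for some $l\ne i$. Move one slot from $l$ to $i$.

The argument of $F$ rises by at most one, and it rises only if $Y_l>o_l$. This event has probability at most $\varepsilon^2+O(\varepsilon^3)$, because three batches of type 1 total only $24R<29R$.

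The argument falls by one if $Y_i\ge o_i$ and $Y_l\le o_l$. This event has probability at least $\Omega\varepsilon^2-O(\varepsilon^3)$.

The change in $Q_u$ is therefore at most

$$2\varepsilon^2-\tfrac12(1-b)\Omega\varepsilon^2+O(\varepsilon^3)=-\varepsilon^2+O(\varepsilon^3),$$

which is a larger improvement than required.

*Case 2: $z\ge0$.* Now $z_j\le R$ for all $j$. The overflows $(Y_j-\sigma_j)^+$, $j<M$, are independent, and each is nonzero with probability $O(\varepsilon^2)$. Since $F(0)=0$ and $F(s)-s=O(1)$, the expectation in (4.11) equals

$$\sum_{j<M}E\,F\big((Y_j-\sigma_j)^+\big)+O(\varepsilon^4).$$

Put $\iota_j=1-1/T$ for $j\le3$, and $\iota_j=0$ otherwise. Outside an event of probability $O(\varepsilon^4)$, transmitter $j$ overflows only in the following four ways. The probabilities are correct up to $O(\varepsilon^4)$.

| Batches in the phase | Probability | Overflow |
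|---|---|---|
| one of type 3 | $\varepsilon^2-\iota_j\varepsilon^3$ | $Z_j-z_j$ |
| one of type 3 and one of type 1 | $\iota_j\varepsilon^3$ | $N+Z_j-z_j$ |
| one of type 2 and one of type 1 | $\iota_j\Omega\varepsilon^3$ | $N-z_j$ |
| one of type 4, of size $o_j+i$ | $c_{ji}\varepsilon^3$ | $(i-z_j)^+$ |

The overflow in the second row lies in $[N,2N]$, and the others lie in $[0,N]$. In the terms of order $\varepsilon^3$ we may replace $F$ by $F_0$. Thus

$$E\,F\big((Y_j-\sigma_j)^+\big)=\text{const}+\varepsilon^2E\,F(Z_j-z_j)+\varepsilon^3[\psi_j(z_j)-\mu_jz_j]+O(\varepsilon^4).$$

Lemma 4.3, applied at $z_j$ and at $z_j-1$, gives

$$E\,F(Z_j-z_j)=\text{const}+C_1z_j-\varepsilon\delta(z_j^2-2\theta_jz_j)+O(\varepsilon^2).$$

The parabola cancels against the one in $\psi_j$. The remaining linear coefficient, $\varepsilon^2C_1-\varepsilon^3(2R\delta+\Omega+1)$, is the same for every $j$, and $\sum_jz_j$ is fixed. Therefore

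$$Q_u(\sigma)=\text{const}(\alpha)+\frac{\varepsilon^3\delta}{2W}\sum_{j<M}\varphi_j(z_j)+O(\varepsilon^4).$$

The $\varphi_j$ are integer valued, so a vector $z$ that does not solve (4.1) loses at least $\varepsilon^3\delta/(2W)-O(\varepsilon^4)$. ■

**Theorem 4.5:** For every $M\ge4$ and $\beta\in(0,1)$ there is a constant $c$ with the following property. Let $R\ge2$ be a power of two and $T=96R$. Let $W\ge1$, let $\varphi_1,\dots,\varphi_{M-1}:\{0,\dots,R\}\to\{0,\dots,W\}$ be arbitrary, and let $0<q\le\min(1/2,1-\beta)$. Then there are finitely supported per-slot arrival laws such that:

a) $\mathcal A_k(\alpha)\subseteq\mathcal A^\varphi(\alpha)$ for all $0\le\alpha\le R$, both for $k=\infty$ and for every $k\ge c\log(1/q)\log(TW)$;

b) $\xi_1\ge_{st}\xi_2\ge_{st}\xi_3$, and hence $Y_1\ge_{st}Y_2\ge_{st}Y_3$;

c) the total arrival rate per slot is at most $cq\log(1/q)\log(TW)$.

*Proof:* Apply Lemma 4.1 to the laws constructed above, with the $\zeta$ of Lemma 4.2. Once $c_0$ is fixed, the gap in Lemma 4.4 b), multiplied by $t/(1-\beta)$, is at least $\Gamma^{-c_1}$ for some $c_1=c_1(M,\beta)$.

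Take $H=\lceil c_2\log\Gamma\rceil$ with $c_2=c_2(M,\beta)$ large. For all $k\ge H$, the right side of (4.3) is then less than half of this gap. So no allocation outside $\mathcal A^\varphi(\alpha)$ minimizes $G_k$, which proves a).

Since $a_1=a_2=a_3$, the large batches preserve the order in Lemma 4.4 a). This proves b).

The total arrival rate is at most $3Mq(H+1)+q/12+O(\varepsilon)$, which proves c). ■

The bound in c) tends to zero with $q$. The phenomenon therefore does not depend on congestion.

## V. MONOTONICITY AND STOCHASTIC ORDERING WHEN $M\ge4$

In this section, we specialize Theorem 4.5 to the two questions left open in [1].

**Corollary 5.1:** Let $M\ge4$, let $R\ge2$ be a power of two, and let $T=96R$. Let $J:\{1,\dots,R\}\to\{1,\dots,M-1\}$ be any map. There are arrival laws with $Y_1\ge_{st}Y_2\ge_{st}Y_3$ for which the unique optimal allocation at backlog $\alpha$ is

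$$o+(R-\alpha)\,e_{J(R-\alpha)},\qquad0\le\alpha<R.$$

This holds for $k=\infty$ and for all $k\ge c\log T$, where $c=c(M,\beta)$.

*Proof:* Put $\varphi_j(0)=0$. For $z\ge1$, put $\varphi_j(z)=1$ if $J(z)=j$, and $\varphi_j(z)=2$ otherwise. In (4.1), the vector $(R-\alpha)e_{J(R-\alpha)}$ costs $1$, and every other feasible vector costs at least $2$. Apply Theorem 4.5 with $W=2$ and $q=\min(1/2,1-\beta)$. ■

Two choices of $J$ are of particular interest.

1. Let $J$ alternate between two transmitters. The optimal allocations at $\alpha$ and $\alpha-1$ are then at distance $2(R-\alpha)+1>T/96$ for *every* $1\le\alpha\le T/192$. So no procedure that searches within distance $o(T)$ of the preceding allocation can always find the optimum.
2. Let $J\equiv3$. In the empty system, transmitter 3 then receives $T/96$ more slots than each of transmitters 1 and 2, although its arrivals are stochastically the smallest of the three.

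**Theorem 5.2:** For every $M\ge4$ and $\beta\in(0,1)$, we have $\Delta(M,\infty)=\infty$. Moreover, there is $c'=c'(M,\beta)>0$ such that, for all sufficiently large finite $k$,

$$2^{c'k}\le\Delta(M,k)\le4[(M+1)\Lambda]^k.$$

*Proof:* The upper bound is Theorem 3.4. Corollary 5.1, with alternating $J$ and $\alpha=1$, gives $\Delta(M,k)\ge2R-1$ whenever $k\ge c\log(96R)$. For finite $k$, take the largest power of two $R$ that satisfies this condition. For $k=\infty$, every $R$ is allowed. ■

*Remark:* The ordering property does hold for every $M$ under the stronger likelihood ratio order, by the interchange argument of Shanthikumar and Yao [11]. Suppose that $P[Y_1=i,Y_2=j]\ge P[Y_1=j,Y_2=i]$ for all $i>j$, and that $\sigma_1<\sigma_2$. For $i>j$,

$$(i-\sigma_2)^++(j-\sigma_1)^+\le(i-\sigma_1)^++(j-\sigma_2)^+.$$

Interchanging $\sigma_1$ and $\sigma_2$ assigns the smaller overflow to the more probable of the two outcomes. Since $f_{k-1}$ is nondecreasing, the interchange cannot increase $G_k$.

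## CONCLUSION

With four or more transmitters and a long enough horizon, the optimal policy can reproduce an arbitrary separable allocation problem on a constant fraction of the $T$ backlogs that determine it. The monotonicity and stochastic ordering theorems for two transmitters can then fail by a constant fraction of the phase. For fixed $M\ge4$, the largest reallocation forced by one packet is $2^{\Theta(k)}$ at horizon $k$.

These results concern exact optimality. The examples use finely tuned batch arrivals, and they give no obstacle to approximating the optimal cost. Our lower bounds do not cover $M=3$. We have also not determined the best constant in place of $1/96$, or how the exponential growth rate depends on $M$.
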